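# Analog Neural Nets with Wide-Support Noise Recognize Exactly the Definite Languages: A Short Proof

Claude

*Autonomous unpublished manuscript*

Maass and Sontag characterized the languages recognized by analog computational systems whose noise, like gaussian noise, has wide support. We give a short, self-contained proof of their theorem. The negative part follows from splitting one integral. The positive part follows from a pointwise limit in a shift register, and needs neither a simulation of threshold circuits nor any error estimate. It applies to every noise distribution, every sigmoidal activation function, and every reliability below 1/2.

## 1 Introduction

Maass and Sontag (1999) showed that a recurrent analog neural net with gaussian noise can recognize a language only if membership is determined by a bounded number of final symbols, and that every such language can in fact be recognized. This article gives a simpler proof of their result, under the same hypotheses. Section 2 treats the negative part and section 3 the positive part. The only outside results used are Fubini's theorem and the bounded convergence theorem.

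We first recall their model. A *noisy analog computational system* $M$ over a nonempty alphabet $U$ consists of Borel sets $\Omega,\widehat\Omega\subseteq\mathbb R^n$, a map $f:\Omega\times U\to\widehat\Omega$ that is continuous in its first argument, a Borel map $\sigma:\mathbb R^n\to\Omega$, and a random vector $V\in\mathbb R^n$ with density $\phi$. On input $u_1u_2\cdots$, the state evolves by

$$x_t=\sigma\big(f(x_{t-1},u_t)+V_t\big),\tag{1.1}$$

where $V_1,V_2,\ldots$ are independent copies of $V$. The noise is required to have *wide support*: for some $\Omega_0\subseteq\Omega$ and $c_0>0$, the set $B:=\sigma^{-1}(\Omega_0)$ has Lebesgue measure $m_0\in(0,\infty)$, and

$$\phi(z-y)\ge c_0\qquad\text{for all } z\in B,\ y\in\widehat\Omega.\tag{1.2}$$

We put $c:=c_0m_0$. Integrating inequality 1.2 over $B$ shows that $0<c\le1$.

In a *first-order neural net*, $U\subseteq\mathbb R$, $\Omega=[-1,1]^n$, the map $f$ is affine in $(x,u)$, and $\sigma$ applies a scalar activation function to each coordinate. The standard activation is $\operatorname{sat}(z)=\max(-1,\min(1,z))$.

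Fix a Borel set $F\subseteq\Omega$ of accepting states. For a word $w$, let $p_w(x)$ be the probability that the system, started at $x_0=x$, is in $F$ after reading $w$. For the empty word this is the indicator function $1_F$. By Fubini's theorem, each $p_w$ is Borel, and for every symbol $u$,

$$p_{uw}(x)=\mathrm E\,p_w\big(\sigma(f(x,u)+V)\big)=\int p_w(\sigma(z))\,\phi\big(z-f(x,u)\big)\,dz.\tag{1.3}$$

Given an initial state $\xi\in\Omega$, the system *recognizes* $L\subseteq U^*$ with *reliability* $\varepsilon>0$ if

$$p_w(\xi)\ge\tfrac12+\varepsilon\ \text{ for all } w\in L,\qquad p_w(\xi)\le\tfrac12-\varepsilon\ \text{ for all } w\notin L.\tag{1.4}$$

The model also allows a fixed number $k\ge1$ of steps per symbol. In that case the system works over $U\cup\{b\}$, where $b$ is a new blank symbol, and $p_w$ in condition 1.4 is replaced by $p_{\tilde w}$. Here $\tilde w$ is obtained by inserting $k-1$ blanks after each symbol of $w$.

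The result to be proved is the following.

**Theorem 1** (Maass & Sontag, 1999). *Let $U$ be a finite alphabet. A language $L\subseteq U^*$ is recognized by some noisy analog computational system if and only if $L=E_1\cup U^*E_2$ for some finite sets $E_1,E_2\subseteq U^*$.*

The two directions are corollaries 1 and 2. Both use the following notion. For an integer $r\ge1$, a language $L$ is *$r$-definite* if

$$vw\in L\iff w\in L\qquad\text{for all } v\in U^*,\ w\in U^r.\tag{1.5}$$

The finite-state predecessor of theorem 1 is due to Rabin (1963). For the negative part, Maass and Sontag verify the condition of Doeblin (1937), and use two Hahn decompositions to show that it forces a contraction of signed measures in total variation. Siegelmann, Roitershtein, and Ben-Hur (2000) and Ben-Hur, Roitershtein, and Siegelmann (2004) extend this part to weakly ergodic systems. The latter paper works with Dobrushin's coefficient and refers to the literature for its contraction properties. Section 2 instead combines Doeblin's splitting with the classical argument that averaging shrinks the range of a function. That argument goes back to Markov and is the usual route to Rabin's theorem (see Mironov, 2015, section 4.5). We claim no new idea there, and simply apply the argument directly to the noise density.

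The main simplification is in the positive part, for which the only earlier proof for noisy analog nets known to us is that of Maass and Sontag. They attach a threshold circuit to a delay line, and then apply a quantitative theorem that makes any feedforward threshold circuit robust by scaling its weights. We keep their delay line and their scaling. The link between nets without cycles and definite languages goes back to Kleene (1956). We also borrow from Merrill (2019, definition 2.2 and theorem A.1), who lets the scale of a noiseless net tend to infinity and then picks one scale that serves all words of bounded length. Our observation is that this limit can be taken with the noise values held fixed, and that in a shift register the words of bounded length already determine all acceptance probabilities *exactly*. The robustness theorem is then unnecessary.

## 2 A Bound on the Memory of Noisy Systems

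In this section $M$ is any system as defined in section 1, with any number $k$ of steps per symbol.

**Theorem 2.** *Let $U$ be any alphabet, and let $M$ recognize $L\subseteq U^*$ with reliability $\varepsilon$. Then $L$ is $r$-definite for every $r\ge1$ such that $(1-c)^r<2\varepsilon$.*

Such an $r$ exists because $0<c\le1$. Condition 1.5 then gives $L=(L\cap U^{<r})\cup U^*(L\cap U^r)$, which yields the negative part of theorem 1.

**Corollary 1.** *If $U$ is finite and $M$ recognizes $L$, then $L=E_1\cup U^*E_2$ for some finite sets $E_1,E_2\subseteq U^*$.*

### 2.1 The Range of the Acceptance Probability

Let $I_w\subseteq[0,1]$ be the smallest closed interval that contains all values of $p_w$, and let $|I_w|$ be its length.

**Lemma 1.** *For every symbol $u$ and word $w$ over the alphabet of $M$, we have $I_{uw}\subseteq I_w$ and $|I_{uw}|\le(1-c)\,|I_w|$.*

**Proof.** Equation 1.3 expresses $p_{uw}(x)$ as an average of values of $p_w$, which gives the inclusion. Now split that average:

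$$p_{uw}(x)=c_0\int_B p_w(\sigma(z))\,dz+\int p_w(\sigma(z))\,\Big[\phi\big(z-f(x,u)\big)-c_01_B(z)\Big]\,dz.$$

The first term does not depend on $x$. The bracket is nonnegative by inequality 1.2 and has integral $1-c$. Hence the second term lies in the interval $(1-c)I_w$ for every $x$. ∎

### 2.2 Proof of Theorem 2

Let $v\in U^*$ and $w\in U^r$. By lemma 1, both $p_{\tilde v\tilde w}(\xi)$ and $p_{\tilde w}(\xi)$ lie in $I_{\tilde w}$, and $|I_{\tilde w}|\le(1-c)^r<2\varepsilon$. These are the acceptance probabilities of $vw$ and $w$. If exactly one of the two words were in $L$, they would differ by at least $2\varepsilon$. ∎

## 3 Construction of a Noise-Robust Shift Register

Call a Borel function $\sigma:\mathbb R\to[-1,1]$ *sigmoidal* if $\sigma(z)\to\pm1$ as $z\to\pm\infty$. It need not be continuous or monotone. The next theorem makes no assumption on the distribution of $V$.

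**Theorem 3.** *Let $U=\{1,\ldots,m\}$, and let $L\subseteq U^*$ be $r$-definite. For every sigmoidal $\sigma$, every random vector $V\in\mathbb R^{rm}$, and every $\varepsilon\in(0,\frac12)$, some first-order neural net with $rm$ neurons, activation $\sigma$, and noise $V$ recognizes $L$ with reliability $\varepsilon$, using one step per symbol.*

**Proof.** Write a state as $x=(x^1,\ldots,x^r)$, with blocks $x^i\in[-1,1]^m$. For a gain $\gamma>0$, define

$$f(x,u):=\gamma\,\big(x^2,\ldots,x^r,e(u)\big),\qquad e(u):=\big(u-\tfrac12,\ u-\tfrac32,\ \ldots,\ u-m+\tfrac12\big).$$

The vector $e(u)$ has exactly $u$ positive coordinates and no zero coordinate. Accordingly, let $\langle x\rangle\in U^*$ be the word obtained by listing the numbers of positive coordinates of $x^1,\ldots,x^r$ and deleting the zeros. Put

$$\xi:=(-1,\ldots,-1),\qquad F:=\{x:\langle x\rangle\in L\}.$$

The set $F$ is Borel, since membership depends only on which coordinates are positive.

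*Short words.* Fix $w=u_1\cdots u_t$ with $0\le t\le r$, fix the values of $V_1,\ldots,V_t$, and let $\gamma\to\infty$. Since $\sigma$ is sigmoidal, for every fixed $\eta\in\mathbb R$,

$$z_\gamma\to z\ne0\quad\Longrightarrow\quad\sigma(\gamma z_\gamma+\eta)\to\operatorname{sign}z.\tag{3.1}$$

Applying this to each coordinate at each of the $t$ steps gives

$$x_t\to\big(\underbrace{-\mathbf 1,\ldots,-\mathbf 1}_{r-t\text{ blocks}},\ \operatorname{sign}e(u_1),\ldots,\operatorname{sign}e(u_t)\big).$$

No coordinate of the limit is zero, so $\langle x_t\rangle=w$ for all large $\gamma$. Thus $1_F(x_t)\to1_L(w)$ for every outcome of the noise, and bounded convergence gives $p_w(\xi)\to1_L(w)$. There are only finitely many words of length at most $r$, so we can fix one $\gamma$ for which all of them satisfy condition 1.4.

*Long words.* Every other word has the form $vw$ with $w\in U^r$. Each step discards the first block and shifts the others, so the state after $r$ steps does not depend on the starting state. Hence $p_w$ is a constant function, and the first equality in equation 1.3 gives $p_{vw}(\xi)=p_w(\xi)$. Since $vw\in L\iff w\in L$, condition 1.4 passes from $w$ to $vw$. ∎

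**Remark.** Two variants are worth recording, although theorem 1 needs neither.

1. Any number $k$ of steps per symbol can be prescribed. If $L=E_1\cup U^*E_2$, then $w\in L$ exactly when $\tilde w\in\tilde E_1\cup(U\cup\{b\})^*\tilde E_2$. Corollary 2 below applies to the latter language.

2. The verdict can be placed on a single output neuron, as in the net of Maass and Sontag. Take $k=3$ and a register over $U\cup\{b\}$ with $3r$ blocks and $n$ neurons in all. For each $s\in\{-1,1\}^n$ such that $\langle s\rangle$ with its blanks deleted lies in $L$, add a neuron $y_s$ with weighted sum $\gamma(s\cdot x-n+1)$ and initial value $-1$. Add an output neuron with weighted sum $\gamma\big(\sum_s(y_s+1)-1\big)$, and with initial value $1$ if $L$ contains the empty word and $-1$ otherwise. Accept when the output is positive. By implication 3.1, in the limit $y_s$ tests whether $x=s$ and the output takes the OR of these tests. The two final blanks supply the two steps this requires. The net forgets its starting state after $3r+2$ steps, so the same proof applies, with the words of length at most $r+1$ as the short words.

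The positive part of theorem 1 now follows.

**Corollary 2.** *Let $U$ be finite, and let $L=E_1\cup U^*E_2$ with $E_1,E_2\subseteq U^*$ finite. For every $\varepsilon\in(0,\frac12)$, some first-order neural net whose noise has wide support recognizes $L$ with reliability $\varepsilon$, using one step per symbol.*

**Proof.** Number the symbols $1,\ldots,m$, and let $r\ge1$ exceed the length of every word in $E_1\cup E_2$. If $w\in U^r$, then neither $w$ nor $vw$ lies in $E_1$, and they have the same suffixes in $E_2$. So $L$ is $r$-definite.

Apply theorem 3 with $\sigma=\operatorname{sat}$ and any continuous, everywhere positive density $\phi$, for example a gaussian one. Take $\widehat\Omega=f(\Omega\times U)$, which is compact, and $\Omega_0=(-1,1)^{rm}$. Then $B=\Omega_0$, and inequality 1.2 holds because $\phi$ has a positive lower bound on every bounded set. ∎

## 4 Conclusions

Both parts of the theorem of Maass and Sontag can be read off from the range of the function $p_w$. In every system with wide-support noise, this range shrinks geometrically with the length of $w$, so only definite languages can be recognized. In a shift register it is a single point once $w$ has length $r$, so only finitely many words need to be checked, and a pointwise limit handles them.

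The first argument dispenses with signed measures, total variation, and ergodic coefficients. The second dispenses with the threshold circuit, the normalization of its margins, the tail bound on the noise, the propagation of error bounds through the layers, and the separate passage from batch input to sequential input. The price is that the proof gives no explicit value for the gain $\gamma$, which the theorem does not require.
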